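# The Exact Trade-off Between Size and Strength for Linear Relaxations of the p-Median Polytope with Fixed p

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed $p$, we determine how well a linear program with $m^{\tau}n^{O(1)}$ inequalities, chosen independently of the objective, can approximate the p-median polytope on $m$ warehouses and $n$ clients. Let $\tau\ge1$, $r=\min\{\lfloor\tau\rfloor,p\}$ and $s=p-r+1$. For nonnegative profits, the best worst-case ratio is exactly $\rho=1-\frac sp(1-\frac1s)^s$. For metric costs, the infimum of the worst-case integrality gaps is exactly $3-2\rho$. The lower bounds are unconditional and allow arbitrary auxiliary variables.

Keywords: p-median, facility location, extended formulations, integrality gap, maximum coverage

## 1 Introduction

Consider $m$ warehouses, indexed by $M$, and $n$ clients, indexed by $N$. At most $p$ warehouses may be opened. The variable $y_i$ indicates that warehouse $i$ is open, and $x_{ij}$ that it serves client $j$. The *p-median polytope* $P=P(m,n,p)$ is the convex hull of the 0-1 solutions of

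$$\sum_{i\in M}x_{ij}\le1,\qquad j\in N \tag{1}$$

$$0\le x_{ij}\le y_i\le1,\qquad i\in M,\ j\in N \tag{2}$$

$$\sum_{i\in M}y_i\le p. \tag{3}$$

Two objectives are standard. The *profit problem* maximizes $\sum w_{ij}x_{ij}$, where $w\ge0$. The *metric problem* requires equality in (1) and minimizes $\sum d_jc_{ij}x_{ij}$, where $d\ge0$ and $c$ is a metric on $M\cup N$.

De Farias [11] proved that (1)-(3) describe $P$ when $p=1$. He also found the facets

$$\sum_{j\in N'}\ \sum_{i\in M_j\cup M'}x_{ij}\le p+(|N'|-p)\sum_{i\in M'}y_i, \tag{4}$$

where $|N'|>p$ and the nonempty sets $M'$ and $M_j$, $j\in N'$, partition $M$, and he showed that they are useful cuts. Further facets appear in [2, 28], and complete descriptions for special graphs in [3]. These studies strengthen (1)-(3) one family at a time. They leave open how much can be gained from a given number of inequalities, chosen in the best possible way.

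We answer this question for every fixed $p$, in terms of the exponent of $m$ in the number of inequalities. The answer is given by the numbers

$$\rho(p,r)=1-\frac sp\Big(1-\frac1s\Big)^s,\qquad s=p-r+1,\quad 1\le r\le p.$$

At exponent $r$ one can achieve profit ratio $\rho(p,r)$, and metric gap arbitrarily close to $3-2\rho(p,r)$. Neither can be improved at any exponent below $r+1$.

These numbers are classical. Cornuéjols, Fisher and Nemhauser [10] showed that $\rho(p,1)$ is the profit ratio of (1)-(3). Nemhauser and Wolsey [20] showed that $\rho(p,r)$ is the best guarantee for maximizing a monotone submodular function over $p$-subsets with $O(m^r)$ function evaluations. Their lower bound hides a solution behind an oracle for a general submodular function. It does not apply to explicitly given location problems or to linear programs.

For explicit instances, the limiting constants $1-1/e$ and $1+2/e$ are barriers under complexity assumptions, see [12, 9]. Under Gap-ETH they remain so for running times with exponent $o(p)$ [19]. The metric constant is approached by the parameterized algorithm of [9], and in polynomial time according to the preprint [21]. Unconditional bounds for linear programs begin with Yannakakis [27]. Approximate formulations are treated in [5, 7, 17, 24], and parameterized ones in [14]. To our knowledge, no published result determines the best ratio or gap for $P$ at a prescribed exponent $1\le\tau<p$.

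Section 2 states the results and analyzes the optimal relaxations. Section 3, the main part of the proof, constructs instances on which every certificate that examines $r$ warehouses and boundedly many clients at a time fails. Section 4 extends this failure to all small linear programs.

## 2 Size and Strength of Relaxations

A *relaxation* is a polyhedron $R\supseteq P$, given as the projection of a linear system. Its *size* is the number of inequalities in the system. It may depend on $m,n,p$ in any way, but not on the objective.

The *ratio* of $R$ is the largest $\alpha$ such that, in every profit problem, the optimum over $P$ is at least $\alpha$ times the optimum over $R$. The *gap* of $R$ is the least $\beta$ such that, in every metric problem, the optimum over $P$ is at most $\beta$ times the optimum over $R$. We write $[k]=\{1,\dots,k\}$, $s=p-r+1$ and $\rho=\rho(p,r)$. Throughout, $p$ is fixed.

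**Theorem 1** *Let $1\le r\le p$. There are relaxations of size $O(m^rn)$ with ratio at least $\rho$. For every $\varepsilon>0$, there are $D=D(p,\varepsilon)$ and relaxations of size $O(m^rn^D)$ with gap at most $3-2\rho+\varepsilon$.*

**Theorem 2** *Let $1\le r<p$ and $\varepsilon,\gamma\in(0,1)$. For all sufficiently large $m$ and all $n\ge m^\gamma$, every relaxation of size at most $m^{r+1-\varepsilon}$ has ratio at most $\rho+\varepsilon$ and gap at least $3-2\rho-\varepsilon$.*

**Corollary 1** *Let $\tau\ge1$ and $r=\min\{\lfloor\tau\rfloor,p\}$. Consider the families of relaxations, one for each $(m,n)$, that have size $O(m^\tau n^C)$ for some constant $C$. The best worst-case ratio of such a family is $\rho$, and the infimum of their worst-case gaps is $3-2\rho$.*

**Proof** Theorem 1 gives one direction. For $r=p$ the other is trivial. For $r<p$, choose $\gamma$ with $\tau+C\gamma<r+1$, and apply Theorem 2 with $n=\lceil m^\gamma\rceil$ and $\varepsilon\to0$. □

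Taking $r=p-1$, for which $\rho=1-\frac1{2p}$, gives the following.

**Corollary 2** *For fixed $p\ge2$ and $\gamma>0$, and $n\ge m^\gamma$, every extended formulation of $P$ has size at least $m^{p-o(1)}$.* □

The exponent $p$ is attained by the disjunctive formulation over all sets of open warehouses, which has size $O(m^pn)$.

**Example 1** Let $p=3$. For $1\le\tau<2$ the best ratio is $19/27$, which (1)-(3) already achieve. For $2\le\tau<3$ it is $5/6$, and for $\tau\ge3$ it is $1$. The corresponding limits for the gap are $43/27$, $4/3$ and $1$. □

The results are asymptotic in $m$, and we give no explicit threshold. Theorem 2 does not cover exponentially large families of cuts that are handled by separation. The exponent $D$ in Theorem 1 depends on $p$.

### 2.1 The Optimal Relaxations

Describe a solution by a list $i_1,\dots,i_p\in M\cup\{0\}$, where $0$ marks an unused position, and a map $\pi:N\to[p]$. A *local distribution* of order $(r,D)$ is a family of probability laws for $(i_I,\pi_J)$, $|I|\le r$, $|J|\le D$, that agree on common marginals. This is a variant of the Sherali-Adams hierarchy [25] with separate levels for warehouses and clients.

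Let $R(r,D)$ consist of the points satisfying (1)-(3) for which some local distribution has

$$x_{ij}\le\sum_{t\in[p]}\Pr[i_t=i,\ \pi(j)=t],\qquad y_i=\sum_{t\in[p]}\Pr[i_t=i]. \tag{5}$$

For $D\ge1$ this is a relaxation of size $O(m^rn^D)$.

Already $R(1,D)$ implies (4) for $|N'|\le D$. Indeed, sample $\pi_{N'}$, and then sample the $i_t$ independently from their conditional laws. Every outcome satisfies (4), with $y_i$ counting repetitions, and averaging gives the claim.

Both parts of Theorem 1 use the following rounding. Choose a set $K$ of $r-1$ positions uniformly at random. Sample $i_K$ together with the values of $\pi$ on a set of fewer than $D$ clients, chosen independently of $K$. Let $\mathcal F$ denote all this information. For $t\notin K$, let $\mu_t$ be the law of $i_t$ given $\mathcal F$. Draw these $s$ warehouses independently, and open $i_1,\dots,i_p$. Put

$$q_{tj}=\Pr[\pi(j)=t\mid\mathcal F],\qquad f_{tj}(i)=\Pr[\pi(j)=t\mid\mathcal F,\ i_t=i].$$

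Each position $t\notin K$ *claims* client $j$ independently with probability $f_{tj}(i_t)$. Given $\mathcal F$, the claims on $j$ are independent and have probabilities $q_{tj}$. Given also that $t$ claims $j$, the law of $i_t$ is its local law conditional on $\mathcal F$ and $\pi(j)=t$.

Let $\kappa=1-(1-1/s)^s$. For $A\subseteq[p]\setminus K$ and $q=\sum_{t\in A}q_{tj}\le1$, some position in $A$ claims $j$ with probability at least $1-(1-q/s)^s\ge\kappa q$. By the max-flow min-cut theorem, there is therefore a randomized rule that sees only the set of claimants, selects at most one of them, and selects $t$ with probability exactly $\kappa q_{tj}$. This is fair contention resolution [13].

If no claimant is selected, we use fresh randomness to send $j$ to a *fallback* position. Since $\sum_tq_{tj}=1$, we can arrange that fallback $t$ is used with total probability $q_{tj}$ for $t\in K$, and $(1-\kappa)q_{tj}$ for $t\notin K$.

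**Proof of Theorem 1 for profits** Take a point of $R(r,1)$, condition on no clients, and put $w_{0j}=0$. Let $W_t=\sum_{i,j}w_{ij}\Pr[i_t=i,\pi(j)=t]$. Given $K$, position $t$ earns expected profit $W_t$ if $t\in K$, and at least $\kappa W_t$ otherwise. The expected total is at least

$$\Big(\frac{r-1}p+\frac sp\kappa\Big)\sum_tW_t\ \ge\ \rho\sum_{i,j}w_{ij}x_{ij}.\qquad\square$$

### 2.2 Metric Costs

The algorithm of [9] guesses a client and a radius for each optimal warehouse. A local distribution cannot be conditioned on these radii. We instead condition on random clients until their assignments are nearly independent, as in [4]. We then show that a fallback costs about three times the fractional cost.

**Proof of Theorem 1 for metric costs** Fix a large $\Theta$ and a small $\delta>0$. Below, $o(1)$ refers to $D\to\infty$ with $p,\Theta,\delta$ fixed, uniformly over instances.

Take $(x,y)\in R(r,D)$ with equality in (1). Then equality holds in (5), and no client is assigned to an unused position. We may therefore treat $0$ as a copy of some warehouse. Put

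$$C_j=\sum_ic_{ij}x_{ij},\qquad Z=\sum_jd_jC_j,\qquad T_j=(\Theta+4)C_j.$$

*Truncation.* As in [8], scan the clients by nondecreasing $C_j$, and make $j$ an *anchor* if no earlier anchor is within distance $4C_j$. The balls of radius $2C_a$ around the anchors $a$ are disjoint, and each has $y$-mass at least $1/2$. So there are at most $2p$ anchors, and we include their assignments in $\mathcal F$.

In the rounding, the expected distance from $a$ to $i_{\pi(a)}$ is $C_a$. By Markov's inequality, with probability at least $1-2p/\Theta$ every anchor has an open warehouse within $\Theta C_a$. Every client $j$ then has one within $T_j$. If $S$ is the open set and OPT is the integer optimum, it follows that

$$(1-2p/\Theta)\,\mathrm{OPT}\le\sum_jd_j\,\mathbb E\min\{c(S,j),T_j\}. \tag{6}$$

This settles the case $Z=0$. Otherwise, let $\lambda$ be the distribution $\lambda_j=d_jC_j/Z$.

*Conditioning.* Let $\mathcal F_k$ include, in addition, $k$ independent samples from $\lambda$ and their assignments. For a further sample $j$, consider the sum of conditional entropies

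$$H(\pi(j)\mid\mathcal F_k,j)+\sum_{t\in[p]}H(\pi(j)\mid\mathcal F_k,j,i_t).$$

It lies between $0$ and $(p+1)\log p$. So for some $k\le D-2p-2$ it decreases by $O(1/D)$ from $k$ to $k+1$. Take $\mathcal F=\mathcal F_k$.

The decrease is the sum of the mutual informations of $\pi(j)$ and $\pi(j')$, given $\mathcal F$ and given each $(\mathcal F,i_t)$, averaged over independent $j,j'\sim\lambda$. Apply Pinsker's inequality and the law of total covariance to the indicators of $\pi(j)=t$ and $\pi(j')=t$. With probability $1-o(1)$ over $\mathcal F$, we get

$$\mathbb E_{j,j'\sim\lambda}\,|\mathrm{Cov}_{\mu_t}(f_{tj},f_{tj'})|=o(1)\qquad\text{for all }t\notin K. \tag{7}$$

*The cost of a fallback.* For $t\notin K$, define

$$e_{tj}=\mathbb E[c(i_t,j)\mid\mathcal F,\pi(j)=t],\qquad b_{tj}=\mathbb E_{i\sim\mu_t}\big[(1-f_{tj}(i))\min\{c(i,j),T_j\}\big],$$

$$\mathrm{err}_{tj}=\min\big\{q_{tj}T_j,\ (b_{tj}-3(1-q_{tj})e_{tj})^+\big\},$$

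with $e_{tj}=0$ if $q_{tj}=0$. Given $\mathcal F$ and whether $t$ claims $j$, the use of fallback $t$ is independent of $i_t$. Its mean truncated cost is at most $e_{tj}$ if $t$ claims, and is $b_{tj}/(1-q_{tj})$ otherwise. It also never exceeds $T_j$. Hence this fallback contributes at most $3(1-\kappa)q_{tj}e_{tj}+\mathrm{err}_{tj}$.

Apart from these errors, positions in $K$ pay their fractional cost, and the others pay at most $3-2\kappa$ times it. Since $\frac{r-1}p+\frac sp(3-2\kappa)=3-2\rho$, the right side of (6) is at most

$$(3-2\rho)Z+(\Theta+4)Z\ \mathbb E_{\mathcal F}\sum_{t\notin K}\mathbb E_{j\sim\lambda}\frac{\mathrm{err}_{tj}}{T_j}. \tag{8}$$

*The error.* Always $\mathrm{err}_{tj}\le T_j$. Fix $\mathcal F$ satisfying (7) and $t\notin K$, and drop the index $t$. We claim that

$$\mathbb E_{j\sim\lambda}[\mathrm{err}_j/T_j]\le4\delta+o(1). \tag{9}$$

Let $A=\{j:q_j\ge\delta\}$. Clients outside $A$ contribute at most $\delta$, so we may assume $\lambda(A)\ge\delta$. Let $\bar e$ be least such that $\Lambda=\{j\in A:e_j\le\bar e\}$ has mass at least $\delta$. Clients of $A$ with $e_j<\bar e$ contribute at most $\delta$, and clients with $e_j>T_j$ have no error. It remains to treat $j\in A$ with $\bar e\le e_j\le T_j$.

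For $j\in A$ put $F_j=f_j/q_j\le1/\delta$. Let $i,i'$ be independent with law $\mu$, and put

$$\Gamma(i,i')=\mathbb E_{\ell\sim\lambda}[F_\ell(i)F_\ell(i')\mid\ell\in\Lambda].$$

Then $\mathbb E\Gamma=1$. Also, $\mathbb E\Gamma^2$ is the mean of $\langle F_\ell,F_{\ell'}\rangle^2$ over $\ell,\ell'\in\Lambda$, which is $1+o(1)$ by (7). Thus $\|\Gamma-1\|_2=o(1)$. The triangle inequality through $\ell$ gives $\mathbb E[\Gamma(i,i')c(i,i')]\le2\bar e$. With $g=\min\{c(i,i'),\bar e/\delta^2\}$, we obtain

$$\mathbb Eg\le(2+o(1))\bar e,\qquad\Pr[c(i,i')>\bar e/\delta^2]\le2\delta^2+o(1).$$

Now multiply the inequality

$$\min\{c(i,j),T_j\}\le c(i',j)+g(i,i')+T_j\mathbf 1[c(i,i')>\bar e/\delta^2]$$

by $(1-f_j(i))F_j(i')$ and take expectations. With $u_j(i,i')=(1-f_j(i))F_j(i')-(1-q_j)$, this gives

$$b_j\le3(1-q_j)e_j+\langle u_j,g\rangle+(2\delta+o(1))T_j.$$

For $j,j'\in A$, expansion shows that $|\langle u_j,u_{j'}\rangle|\le3\delta^{-2}|\mathrm{Cov}(f_j,f_{j'})|$. Let $\sigma_j$ be the sign of $\langle u_j,g\rangle$. By (7),

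$$\sum_{j\in A}\lambda_j|\langle u_j,g\rangle|\le\|g\|_2\,\Big\|\sum_{j\in A}\lambda_j\sigma_ju_j\Big\|_2\le o(1)\,\bar e.$$

The remaining clients have $\bar e\le T_j$, and $g=0$ if $\bar e=0$. This proves (9).

By (6), (8) and (9), the gap is at most $\big(3-2\rho+p(\Theta+4)(4\delta+o(1))\big)/(1-2p/\Theta)$. Choose $\Theta$, then $\delta$, then $D$. □

## 3 Hard Instances

A *covering instance* consists of a finite set of *sites* $V=V_1\sqcup\dots\sqcup V_p$, a finite set $\Omega$ of clients with weights $w_j\ge0$ of sum $1$, and a relation "$v$ covers $j$". For $v\in V_1\times\dots\times V_p$ and $\pi:\Omega\to[p]$, let

$$\mathrm{val}(v,\pi)=\sum_{j\in\Omega}w_j\,\mathbf 1[v_{\pi(j)}\text{ covers }j].$$

Let $\mathcal K(r,D)$ be the cone generated by the nonnegative functions of $(v,\pi)$ that depend on at most $r$ coordinates of $v$ and at most $D$ coordinates of $\pi$. It is finitely generated, hence closed.

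**Theorem 3** *Let $1\le r<p$, $D\ge1$ and $\varepsilon\in(0,1)$. There is a covering instance in which any $p$ sites of $V$ together cover weight at most $\rho+\varepsilon$, but $1-\varepsilon-\mathrm{val}\notin\mathcal K(r,D)$.*

The sites will be the vertices of a graph with clique number $r$, and the clients will be color classes of proper partial $p$-colorings. In a uniformly colored chordal graph with this clique number, any $p$ vertices miss a given color with probability at least $1-\rho$. We reproduce this behavior in graphs that are only locally chordal, but that carry consistent distributions on their cliques. We do so by running a Markov chain on colorings, passing to a new finite cover of the graph at every step.

Distances between probability laws are in total variation.

### 3.1 Covers and Tests

A *complex* is a finite set of vertices together with a family of *chambers* whose union is the vertex set. Each vertex has a *type* in $[p]$ and a *label* in $[r]$. Each chamber consists of $r$ vertices with distinct types and distinct labels. A *face* is a subset of a chamber. Two vertices are *adjacent* if they form a face.

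A *cover* of a complex $X$ is a complex $X'$ with two further pieces of data.

- A projection to $X$ that preserves types and labels and maps chambers to chambers.
- For every face $F$ of $X$, a random face of $X'$ that projects onto $F$, called its *random lift*. For $F'\subseteq F$, the restriction of the random lift of $F$ must have the law of the random lift of $F'$.

Covers compose. Projections are onto and preserve adjacency.

We use a theorem of Otto [22], in the form given in [23, Section 5]. In a group generated by a set $E$ of involutions, a *coset cycle* of length $k\ge2$ is a cyclic sequence of group elements $g_i$ and sets $A_i\subseteq E$, $i\in\mathbb Z_k$, with

$$g_{i+1}\in g_i\langle A_i\rangle,\qquad g_i\langle A_{i-1}\cap A_i\rangle\cap g_{i+1}\langle A_i\cap A_{i+1}\rangle=\emptyset.$$

**Otto's theorem** *Let $L\ge2$. Every finite group generated by a set $E$ of nontrivial involutions is the image, under a homomorphism that respects the generators, of a finite group generated by involutions indexed by $E$ that has no coset cycle of length at most $L$.*

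The following application resembles the coverings in [6].

**Lemma 1** *For every $L\ge2$, every complex with at least two chambers has a cover with no induced cycle of length between $4$ and $L$.*

**Proof** Let $E$ be the set of all transpositions of two chambers. Apply Otto's theorem to the symmetric group they generate. The resulting group acts on the chambers, say from the right. Let $E_\ell\subseteq E$ consist of the transpositions of two chambers that share their vertex of label $\ell$. Fix a chamber $C_0$.

The vertices of the cover are the pairs $(\ell,g\langle E_\ell\rangle)$. Such a pair projects to the vertex of label $\ell$ in $C_0g$, which is well defined. Each $g$ gives the chamber $\{(\ell,g\langle E_\ell\rangle):\ell\in[r]\}$.

To lift a face $F$, choose a chamber $C\supseteq F$, take $g$ uniformly with $C_0g=C$, and keep the vertices of the chamber of $g$ whose labels occur in $F$. The law does not depend on $C$. Indeed, for another chamber $C'\supseteq F$, right multiplication by the transposition of $C$ and $C'$ is a bijection between the two sets of choices of $g$, and it preserves the cosets that are kept. So the lifts are compatible with restriction.

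Distinct nonadjacent vertices have disjoint cosets. Given an induced cycle of length at least $4$, with labels $\ell_i$, choose $g_i$ in the cosets of both vertex $i-1$ and vertex $i$, and put $A_i=E_{\ell_i}$. The cosets of vertices $i-1$ and $i+1$ are disjoint, so this is a coset cycle. Its length therefore exceeds $L$. □

Next we give random bits to the vertices of a cover, so that adjacent vertices almost agree and distant ones are almost independent. The device is the mod 2 homology cover, whose Hamming geometry was used in [1].

Let $B$ be a finite graph, and let $W\ge2$ and $Z\ge1$ be integers. A *key* is a pair $(a,z)\in\mathbb F_2^{E(B)}\times[Z]$. We identify $a$ with a set of edges, and write $\partial a\in\mathbb F_2^{V(B)}$ for its boundary. The *class* of a keyed vertex $(v,a,z)$ is $(\partial a+v,z)$. For each edge $e=vv'$, we call $(v,a,z)$ and $(v',a+e,z)$ *linked*. Linked vertices have the same class.

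Independently for each class, choose uniform signs $\sigma_e$, $e\in E(B)$, a uniform offset $\theta\in[W^2]$, and fair bits $\xi_k$, $k\in\mathbb Z$. Put $\sigma(a)=\sum_{e\in a}\sigma_e$. Using the choices made for the class of $(v,a,z)$, define

$$\Phi(v,a,z)=\frac1W\sum_{d=1}^W\xi_{\lfloor(\theta+d+\sigma(a))/W^2\rfloor}. \tag{10}$$

Each value has mean $1/2$, and it lies outside $\{0,1\}$ with probability at most $1/W$.

**Lemma 2** *Given $B,W,D$ and $h\ge1$, there are $Z$ and outcomes $\Phi_1,\dots,\Phi_Z$ of $\Phi$, called tests, with the following properties.*

*(a) The values of a test at linked vertices differ by at most $1/W$.*

*(b) On any set of at most $h$ keyed vertices, the law of a uniformly chosen test is within $1/h$ of the law of $\Phi$.*

*(c) Fix a vertex $v$ and at most $D$ distinct indices $k$. Choose a uniform key $(a,z)$, and then independent bits with means $\Phi_k(v,a,z)$. The joint law of these bits is within $1/h$ of uniform.*

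**Proof** Property (a) holds for every outcome. Sample the tests independently. In (b), the frequency of each pattern of values is an average of $Z$ independent indicators. In (c), for fixed $a$, the probability of a pattern of $d$ bits is an average over $z$ of $Z$ independent variables in $[0,1]$, each with mean $2^{-d}$.

It suffices that all these averages be within a fixed positive constant of their means. There are $Z^{O(1)}$ of them, and by Hoeffding's inequality each fails with probability $e^{-\Omega(Z)}$. Take $Z$ large. □

### 3.2 A Tower of Colorings

Let $X_0$ have vertex set $[p]\times[r]$, with the two coordinates as type and label. Its chambers are all $r$-sets with distinct types and distinct labels. We construct covers $X_0\leftarrow X_1\leftarrow\cdots$, and a finite indexed family of *colorings* at each level $h$.

A coloring $\omega$ at level $h$ has a *width* $W\in\{2,\dots,h\}$ and a map $\chi_\omega$ from the vertices of $X_h$ to $[p]\cup\{\bot\}$. Adjacent vertices never have the same color in $[p]$. For each such $W$, level $h$ contains a *root* of width $W$, which colors each vertex by its type. The other colorings are children of colorings at the preceding level.

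A *move* at level $h$ is a coloring $\omega$ together with a pair $\{\alpha,\beta\}$ of distinct colors. Its graph $B$ is induced by the vertices colored $\alpha$ or $\beta$. Note that each face meets $B$ in at most two vertices. For each move, fix keys and tests from Lemma 2, using $D$, $h$ and the width of $\omega$.

Define a cover $X_h'$ of $X_h$ as follows. A vertex is a vertex $v$ of $X_h$ with one key for every move whose graph contains $v$. A chamber is a chamber of $X_h$ with such keys, where, for each move, any two of its vertices in $B$ must be linked.

To lift a face, treat the moves independently. Give one vertex of the face in $B$ a uniform key, and give the other, if there is one, the linked key. Linking along an edge is a bijection of keys, so these lifts are compatible with restriction.

Let $X_{h+1}$ be a cover of $X'_h$ with no induced cycle of length between $4$ and $h+4$, as in Lemma 1.

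Each move and each of its tests $\Phi_k$ define a *child* of $\omega$ at level $h+1$, of the same width. A vertex whose projection is outside $B$ keeps its color. A vertex whose projection is in $B$ keeps its color if $\Phi_k=0$ at its key, exchanges $\alpha$ and $\beta$ if $\Phi_k=1$, and gets $\bot$ otherwise. By (a), linked vertices cannot have values $0$ and $1$, so the child is again a coloring. We apply colorings to higher levels through the projections.

Let $\nu(h,k,W)$ be the law of the coloring reached from the root of width $W$ at level $h$ in $k$ steps. Each step chooses a uniform pair of colors and then a uniform test. By (b), every vertex $v$ at level at least $h+k$ satisfies

$$\Pr_{\omega\sim\nu(h,k,W)}[\chi_\omega(v)=\bot]\le2k/W. \tag{11}$$

### 3.3 The Integer Optimum

Let $V_\infty$ be the compact space of sequences of vertices, one at each level, that are compatible with the projections. Join two sequences if they are adjacent at every level, and call this graph $G$.

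For large $h$, any given finite subset of $G$ projects isomorphically onto an induced subgraph of $X_h$. Hence $G$ is *chordal*: it has no induced cycle of length at least $4$. Its cliques have at most $r$ vertices. We use an immediate property of chordal graphs:

(∗) A vertex outside an induced path that is adjacent to both ends is adjacent to the whole path.

**Lemma 3** *Every finite $T\subseteq V_\infty$ is contained in a finite ordered set $H\subseteq V_\infty$ with the following properties.*

*(i) The earlier neighbors of each vertex of $H$ form a clique.*

*(ii) For every $L$ and all sufficiently large $h$, the projection of $H$ to $X_h$ contains every induced path of length at most $L$ whose ends it contains.*

**Proof** Call a set *convex* if it contains every induced path of $G$ whose ends it contains. We first recall the standard ordering argument for chordal graphs.

Let $S\ne V_\infty$ be convex, and let $C$ be a component of $G-S$. The neighbors of $C$ in $S$ form a clique $Q$. Choose $x\in C$ with the most neighbors in $Q$. If $x$ misses $q\in Q$, take a shortest path from $x$ to $q$ through $C$. By (∗), its last vertex in $C$ is adjacent to every neighbor of $x$ in $Q$, as well as to $q$. This contradicts the choice of $x$. Thus $Q\cup\{x\}$ is a clique, and it follows that $S\cup\{x\}$ is convex.

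Unions of chains of convex sets are convex. Transfinite recursion therefore gives a well-ordering of $V_\infty$ in which the earlier neighbors of each vertex form a clique. Let $H$ be the closure of $T$ under taking earlier neighbors. It is finite by König's lemma, and it satisfies (i). No interior vertex of an induced path is later than both its neighbors on the path. So each vertex of the path is reached from an end by steps to earlier neighbors, and $H$ is convex.

Now fix $L$. For a clique $Q\subseteq H$, possibly empty, let $\mathrm{lk}(Q)$ be the graph induced by the vertices adjacent to all of $Q$. Suppose $a,b$ lie in different components of $H\cap\mathrm{lk}(Q)$. By convexity, they are not connected in $\mathrm{lk}(Q)$. Consequently, for large $h$, their projections are not joined by a walk of length at most $L$ in the corresponding subgraph of $X_h$. Indeed, such walks project to such walks, and König's lemma would produce one in $G$.

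Take $h\ge|H|+L$ so large that this holds for all $Q,a,b$ and that $H$ projects isomorphically. Identify $H$ with its projection, and work in $X_h$. A *detour* is an induced path of length between $2$ and $L$, with ends in $H$ and interior outside $H$. We must show that there is none.

Otherwise, choose a detour $a,x,\dots,b$ and a clique $Q\subseteq H$ such that $\mathrm{lk}(Q)$ contains the detour. Maximize $|Q|$, and then minimize the distance from $a$ to $b$ in $H\cap\mathrm{lk}(Q)$. This distance is finite by the choice of $h$. Let $a,c,\dots,b$ be a shortest path there. The union of $H$ and the detour induces a chordal graph.

If $c$ is adjacent to $b$, then (∗) puts the detour in $\mathrm{lk}(Q\cup\{c\})$, contradicting maximality. Otherwise, consider the cycle formed by the two paths. It has no chord at $a$, so chordality forces $c$ and $x$ to be adjacent. The path $c,x,\dots,b$ then contains a detour from $c$ to $b$ in $\mathrm{lk}(Q)$, contradicting minimality. □

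For $T\in V_\infty^p$, let $U_{h,k,W}(T)$ be the probability that no vertex of $T$ has color $\alpha$ under $\omega$, where $\omega\sim\nu(h,k,W)$ and $\alpha\in[p]$ is uniform. This depends on a single finite level, so it is continuous in $T$.

**Lemma 4** *For every $T\in V_\infty^p$,*

$$\liminf_{k\to\infty}\ \liminf_{W\to\infty}\ \liminf_{h\to\infty}\ U_{h,k,W}(T)\ge1-\rho.$$

**Proof** Take $H$ from Lemma 3. Consider the chain of Wang, Swendsen and Kotecký [26] on the proper $p$-colorings of $H$. A step chooses a uniform pair of colors, and exchanges them independently with probability $1/2$ on each component of the subgraph they induce. We first show that our construction simulates this chain.

Fix $W$ and $L$. Consider a move at a sufficiently high level $h$, whose coloring has width $W$ and does not take the value $\bot$ on $H$. Let $B$ be its graph. The vertices of $H\cap B$ carry keys for this move, and adjacent ones are linked. Within a component of $H\cap B$, therefore, all classes agree, and the values $\sigma(a)$ differ by less than $|H|$. Except with probability $(W+|H|)/W^2$, all terms of (10) on that component read the same bit.

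Take keyed vertices $(v,a,z)$ and $(v',a',z')$ from different components. If their classes differ, they read independent bits. If their classes agree, then $\partial(a+a')=v+v'$, so $a+a'$ contains a path from $v$ to $v'$ in $B$. A shortest such path in $B$ is induced in $X_h$, and it is not contained in $H$. By Lemma 3, $a$ and $a'$ differ in more than $L$ edges. Thus $\sigma(a)-\sigma(a')$ is a sum of more than $L$ independent signs, and

$$\Pr[\,|\sigma(a)-\sigma(a')|\le W^2\,]=O(W^2/\sqrt L).$$

Outside these exceptional events, which involve only signs and offsets, the components read distinct fair bits. By (b), the law of the child on $H$ is within

$$O(|H|^2/W)+O(|H|^2W^2/\sqrt L)+1/h$$

of the corresponding step of the chain. We may let $L\to\infty$ as $h\to\infty$. So, for fixed $k$, letting $h\to\infty$ and then $W\to\infty$ gives the law of $k$ steps of the chain.

The chain is symmetric and aperiodic. It is also irreducible, as in [18]. To see this, note that the last vertex $x$ of $H$ has at most one neighbor in any two-colored subgraph containing it. So exchanges on $H-x$ extend to $H$. Two colorings that differ only at $x$ differ by one exchange, and induction on $|H|$ completes the argument. Hence the law tends to the uniform one as $k\to\infty$.

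By (i), a uniform coloring is obtained by coloring the vertices in order, each uniformly among the colors not used by its earlier neighbors. There are always at least $s$ such colors. Fix a color, and list the distinct vertices of $T$ in order. The first $r-1$ of them, or all if there are fewer, miss it with probability at least $1-(r-1)/p=s/p$. Each of the at most $s$ others misses it with conditional probability at least $1-1/s$. The product of these bounds is $1-\rho$. □

The convergence in Lemma 4 need not be uniform in $T$. Mixing the parameters repairs this.

**Lemma 5** *For all $\varepsilon,\eta>0$, some finite convex combination of the functions $U_{h,k,W}$ with $k/W\le\eta$ exceeds $1-\rho-\varepsilon$ everywhere on $V_\infty^p$.*

**Proof** Otherwise, their convex hull is disjoint from the open convex set of continuous functions that exceed $1-\rho-\varepsilon$ everywhere. A separating functional exists by the Hahn-Banach theorem. It is positive, because the latter set is closed upward. So there is a probability measure on $V_\infty^p$ under which all these $U_{h,k,W}$ have mean at most $1-\rho-\varepsilon$. Three applications of Fatou's lemma contradict Lemma 4. □

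Fix a small $\eta$, to be specified below, and let $\nu$ be the corresponding mixture of the laws $\nu(h,k,W)$. Choose a *top level* above all colorings in its support.

The sites of our instance are the vertices at the top level, and $V_t$ is the set of those of type $t$. The clients are the pairs $(\omega,\alpha)$, with $\omega$ in the support of $\nu$ and $\alpha\in[p]$. Such a client has weight $\nu(\omega)/p$, and $v$ covers it if $\chi_\omega(v)=\alpha$.

Every site extends to an element of $V_\infty$. By Lemma 5, any $p$ sites cover weight at most $\rho+\varepsilon$.

### 3.4 Local Certificates

For $I\subseteq[p]$ with $|I|\le r$, we define a random pair $(v_I,\pi)$, with expectation $\mathbb E_I$. Give the types in $I$ distinct uniformly random labels. This is a face of $X_0$. Lift it successively to the top level, obtaining $v_I$. The laws of the $v_I$ are compatible with restriction.

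Given $v_I$, toss an independent bit for each coloring, up to the top level, that is not a root. Suppose the coloring arises from a move with graph $B$, colors $\{\alpha,\beta\}$, and test $\Phi_k$. If the projection of $v_I$ misses $B$, the bit is fair. Otherwise, its mean is the value of $\Phi_k$ at the keyed vertex of $v_I$ in $B$ that has the smallest type.

Define permutations $g_\omega$ of $[p]$. At a root, $g_\omega$ is the identity. At a child, it is the permutation of the parent, followed by the transposition of $\alpha$ and $\beta$ if the bit is $1$. Finally, put $\pi(\omega,\alpha)=g_\omega^{-1}(\alpha)$.

**Lemma 6** *Let $K\subseteq I$, and let $J$ be a set of at most $D$ clients. For every possible value of $v_K$, the conditional laws of $\pi_J$ under $\mathbb E_I$ and $\mathbb E_K$ are within $D\eta$.*

**Proof** The value of $\pi_J$ is determined by the bits of the colorings in $J$ and their ancestors. There are at most $D$ of these bits at each level, and the sum of $1/W$ over all of them is at most $D\eta$. Under $\mathbb E_K$, they are independent given $v_K$.

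Under $\mathbb E_I$, condition on $v_K$, and reveal the lifts and the relevant bits level by level. Suppose the face at level $h$ has been revealed, and consider the moves at that level.

First consider the moves whose graphs meet the $I$-face but miss the $K$-face. By compatibility with restriction, the law of all later lifts of the $K$-face depends only on its own current lift. So conditioning on $v_K$ leaves the keys for these moves independent and uniform. By (c), the relevant bits of each such move are within $1/h\le1/W$ of uniform, which is their law under $\mathbb E_K$.

For any other move, either both faces miss its graph, or the keyed vertices used in the two experiments are equal or linked. The means of its bits are then determined, and by (a) they differ by at most $1/W$.

Different moves are conditionally independent. Adding the errors over moves and levels proves the lemma. □

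**Proof of Theorem 3** Only the assertion about $\mathcal K(r,D)$ remains. Call $f$ *$I$-admissible* if $f\le1$ and $f=\sum_{|J|\le D}f_J$, where $f_J\ge0$ depends only on $(v_I,\pi_J)$. For each $v$, averaging over uniform $\pi$ shows that $\sum_J\max_\pi f_J(v,\pi)\le p^D$. By Lemma 6,

$$|\mathbb E_If-\mathbb E_Kf|\le\zeta:=p^DD\eta\qquad\text{if $f$ is $K$-admissible, $K\subseteq I$ and $|I|\le r$}. \tag{12}$$

Fix a reference tuple $v^*$. Let $f^K$ be obtained from $f$ by setting $v_t=v^*_t$ for $t\notin K$. Define

$$\Delta_Kf=\sum_{K'\subseteq K}(-1)^{|K\setminus K'|}f^{K'},\qquad\tilde{\mathbb E}f=\sum_{|K|\le r}\mathbb E_K\Delta_Kf.$$

Then $\tilde{\mathbb E}$ is linear, and $\tilde{\mathbb E}1=1$. Suppose $f$ is $I$-admissible and $|I|\le r$. Then $\Delta_Kf=0$ unless $K\subseteq I$, and $f=\sum_{K\subseteq I}\Delta_Kf$. Each $f^{K'}$ with $K'\subseteq K$ is $K$-admissible. So (12) gives

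$$|\tilde{\mathbb E}f-\mathbb E_If|\le3^r\zeta. \tag{13}$$

Write $\mathrm{val}=\sum_t\mathrm{val}_t$, where $\mathrm{val}_t$ is the contribution of the clients with $\pi(j)=t$. This function is $\{t\}$-admissible. Under $\mathbb E_{\{t\}}$, induction from the roots shows that $\chi_\omega(v_t)\in\{g_\omega(t),\bot\}$ for every $\omega$. Thus every client covered by $v_t$ is assigned to $t$. By (11), $\mathbb E_{\{t\}}\mathrm{val}_t\ge(1-2\eta)/p$.

Suppose $1-\varepsilon-\mathrm{val}\in\mathcal K(r,D)$. Group the terms of a representation by the set $I$ of site coordinates on which they depend. This gives at most $2^p$ nonnegative functions, each at most $1$ and hence admissible. By (13),

$$1-\varepsilon=\tilde{\mathbb E}(1-\varepsilon-\mathrm{val})+\tilde{\mathbb E}\,\mathrm{val}\ge1-2\eta-(2^p+p)3^r\zeta.$$

This is false once $\eta$ is small enough in terms of $p,D,\varepsilon$. □

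## 4 The Lower Bound

We now pass from $\mathcal K(r,D)$ to arbitrary relaxations. The plan is that of [7, 17], and the partition used below comes from [15]. Because the instance of Theorem 3 stays fixed while $m$ grows, the argument loses nothing in the exponent.

**Proof of Theorem 2** Put $D=\lceil2(r+1)/\gamma\rceil$. Choose $\varepsilon'\in(0,1)$ with

$$\frac{\rho+\varepsilon'}{1-\varepsilon'}\le\rho+\varepsilon,\qquad\frac{3-2\rho-2\varepsilon'}{1+2\varepsilon'}\ge3-2\rho-\varepsilon,$$

and take the instance of Theorem 3 for $D$ and $\varepsilon'$. Let $m'=\lfloor m/p\rfloor$ and $n'=\lfloor m^\gamma/|\Omega|\rfloor$. Regard $[p]\times[m']$ as a subset of $M$, and $\Omega\times[n']$ as a subset of $N$.

*Objectives.* Let $Y=(g,b)$ consist of maps $g_t:[m']\to V_t$, $t\in[p]$, and a vector $b\in[n']^\Omega$. Client $(j,b_j)$ has demand $w_j$, and all other clients have demand $0$. Warehouse $(t,u)$ covers client $(j,b_j)$ if $g_t(u)$ covers $j$. There are no other covering pairs. The profit $w^Y$ of a covering pair is the demand of its client, and all other profits are $0$. By Theorem 3, $w^Y\cdot x\le\rho+\varepsilon'$ on $P$.

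As in [16], give covering pairs distance $1$, other warehouse-client pairs distance $3$, and all remaining pairs of distinct points distance $2$. This is a metric. When (1) holds with equality, the cost is $3-2w^Y\cdot x$.

Both assertions therefore follow if the relaxation contains, for some $Y$, a point with equality in (1) and $w^Y\cdot x>1-\varepsilon'$. Suppose that, for arbitrarily large $m$, some relaxation of size at most $m^{r+1-\varepsilon}$ contains no such point.

*Factorization.* Let $X=(a,\Pi)$ consist of $a\in[m']^p$ and $\Pi:\Omega\times[n']\to[p]$. It defines a solution: open the warehouses $(t,a_t)$, assign the clients of $\Omega\times[n']$ according to $\Pi$, and assign the other clients to $(1,a_1)$. Its profit is $\mathrm{val}(z)$, where

$$z=z(X,Y)=\big((g_t(a_t))_{t\in[p]},\ (\Pi(j,b_j))_{j\in\Omega}\big).$$

The vector $z$ ranges over a fixed finite set $\mathcal Z$. It is uniform when $X$ and $Y$ are independent and uniform.

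The inequality $w^Y\cdot x\le1-\varepsilon'$ follows from the system of the relaxation and the equations in (1). Farkas' lemma, applied as in [27], gives

$$1-\varepsilon'-\mathrm{val}(z(X,Y))=\sum_k\lambda_k\,\phi_k(X)\,\psi_k(Y), \tag{14}$$

with at most $m^{r+1-\varepsilon}+1$ terms. Here $\lambda_k\ge0$, and we normalize $\phi_k,\psi_k$ to be probability densities with respect to the uniform measures.

The left side of (14) is at most $1$. Hence $\sum_k\lambda_k\le1$ and $\lambda_k\max\phi_k\max\psi_k\le1$. Let $P_k$ be the law of $z$ when $X,Y$ are independent with densities $\phi_k,\psi_k$. Averaging (14) over each value of $z$ gives

$$1-\varepsilon'-\mathrm{val}=|\mathcal Z|\sum_k\lambda_kP_k. \tag{15}$$

Choose $0<\delta\le\gamma/2$ so small that $\tau=r+1-\varepsilon+\delta$ satisfies $\tau+\delta<(1-\delta)(r+1)$. The terms with $\lambda_k<m^{-\tau}$ have total weight $o(1)$. In every other term, both densities are at most $m^\tau$. We show that each such $P_k$ is within $o(1)$ of $\mathcal K(r,D)$, uniformly in $k$. Since the cone is closed, (15) then contradicts Theorem 3.

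*Partition.* Fix such a term, and divide the values of $a$ into parts. Let $\mathcal E$ be the set of values not yet placed. While $\Pr[\mathcal E]\ge m^{-\delta}$, take a maximal $I\subseteq[p]$ for which some value $\bar a$ satisfies

$$\Pr[a_I=\bar a\mid\mathcal E]\ge m^{-\delta|I|}.$$

Such a set exists, because the empty set qualifies. Make $\mathcal E\cap\{a_I=\bar a\}$ a part.

By maximality, within this part each $a_t$ with $t\notin I$ takes every value with probability below $m^{-\delta}$. The probability of the part is at least $m^{-\delta-\delta|I|}$ and at most $m^\tau(m')^{-|I|}$. Thus $(1-\delta)|I|\le\tau+\delta+o(1)$, and $|I|\le r$ for large $m$.

Apply the same procedure to $b$. Each part fixes a set $J\subseteq\Omega$ of coordinates with $(\gamma-\delta)|J|\le\tau+\delta+o(1)$, so $|J|\le D$. The values left unplaced in the two procedures have probability $o(1)$.

*The remaining coordinates.* Condition on one part for $a$ and one for $b$. Then $X$ and $Y$ are still independent, and their densities are $m^{O(1)}$. Fix $t\notin I$, a site $v\in V_t$, and a value $z'$ for the vector $z_{-t}$ of all other coordinates of $z$. Put

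$$\Psi(Y)=\mathbb E_X\Big[\Big(\mathbf 1[z_t=v]-\frac1{|V_t|}\Big)\mathbf 1[z_{-t}=z']\Big]=\sum_{u\in[m']}c_u\Big(\mathbf 1[g_t(u)=v]-\frac1{|V_t|}\Big),$$

where $c_u=\Pr_X[a_t=u,\ z_{-t}=z']$. These coefficients do not depend on $g_t$, and $\sum_uc_u^2\le m^{-\delta}$. For uniform $Y$, Hoeffding's inequality gives

$$\Pr[\,|\Psi(Y)|>m^{-\delta/4}\,]\le2\exp(-2m^{\delta/2}).$$

The actual density of $Y$ is only polynomially large, so $\mathbb E\Psi(Y)=o(1)$. In other words, replacing $z_t$ by an independent uniform value changes the law of $z$ by $o(1)$.

The same holds for the coordinate of each $j\notin J$. Exchange the roles of $X$ and $Y$, and use $\Pi(j,\cdot)$ and $b_j$ in place of $g_t$ and $a_t$.

The number of coordinates is fixed. So the conditional law of $z$ is within $o(1)$ of a nonnegative function of the coordinates in $I\cup J$, and such a function belongs to $\mathcal K(r,D)$. Averaging over the parts shows that $P_k$ is within $o(1)$ of $\mathcal K(r,D)$, as required. □
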